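# Limits on the Estimation of Densities with Finite Relative Entropy by Sequences of Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood in exponential families of increasing dimension $m$ is studied for densities that are only assumed to have finite relative entropy with respect to the reference density. For polynomials and trigonometric series, the estimator from $n$ observations is consistent in relative entropy for all such densities if and only if $m=o(\log n)$, and for all positive ones if and only if $m=O(\log n)$. The critical value of $m/\log n$ is determined for each lower bound on the size of the support. The order $\log n$ cannot be exceeded by any sequence of Haar spaces that approximates continuous functions uniformly and satisfies a local form of the Barron–Sheu growth condition. This rests on an exponential growth inequality valid in every Haar space. Without the Haar condition, an explicit perturbation of the splines gives both consistency for every density of finite relative entropy and the rate $n^{-2r/(2r+1)}$ for log-densities with a prescribed number $r$ of square integrable derivatives.

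## 1. Introduction

Suppose that a density $p$ is estimated from $n$ independent observations by maximum likelihood in an exponential family with $m$ bounded basis functions and reference density $p_0$. Barron and Sheu (1991) treated polynomials, splines and trigonometric series on a bounded interval. For log-densities with $r$ square integrable derivatives they obtained the relative entropy rate $n^{-2r/(2r+1)}$, with $m$ of order $n^{1/(2r+1)}$. Their argument needs a bounded log-density. In their introduction they suggest that the method should extend to the whole line, with bounded basis functions, and be consistent whenever $\int p\log(p/p_0)<\infty$.

We determine how far this extension can go. For polynomials and trigonometric series in the distribution function of $p_0$, it holds for a sequence $m\to\infty$ exactly when $m=o(\log n)$. At dimension $n^{1/(2r+1)}$ the loss of the polynomial estimator tends to infinity even for normal data with a Cauchy reference density.

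The obstruction is not peculiar to these two bases. Under an approximation condition and a growth condition, every sequence of families satisfying the Haar condition fails for some bounded positive density once $m/\log n$ is unbounded. The Haar condition is the usual guarantee that the estimator exists [Crain (1976)]. By giving it up we construct families of dimension $n^{1/(2r+1)}$ in which ordinary maximum likelihood has both the Barron–Sheu rate and the suggested consistency.

Other work on rates for exponential series estimators, such as Stone (1990) and Butucea, Delmas, Dutfoy and Fischer (2018), also assumes a log-density that is bounded on the support. Kaji (2026) permits unbounded likelihood ratios in obtaining Hellinger rates for sieves. Borwein and Lewis (1991) treat entropy maximization when the moments are known exactly. The closest positive result is that of Barron, Györfi and van der Meulen (1992). They obtain consistency under finite relative entropy for a different estimator, a histogram mixed with the reference density. Hall (1987) showed how the tails can govern the Kullback–Leibler loss of kernel estimators.

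The results are stated in Section 2. Sections 3 and 4 give the upper and lower bounds for the classical bases. The inequality for Haar spaces is proved in Section 5 and applied in Section 6. Section 7 treats the perturbed splines, and Section 8 the normal example.

## 2. Formulation and discussion of results

Let $p_0$ be a positive continuous density on the line. Transforming by its distribution function preserves relative entropy. We may therefore work on $(0,1)$ with the uniform reference density, and the assumption on $p$ becomes
$$H(p)=\int p\log p<\infty .$$
Write $D(p\|q)=\int p\log(p/q)$. Let $P$ and $P_n$ be the true and empirical distributions, with $Pg=\int g\,dP$. Put $g_-=\max(-g,0)$ and $\|g\|_E=\sup_E|g|$, and let $|E|$ be the Lebesgue measure of $E$.

Let $S_n$ be a linear space of bounded continuous functions on $(0,1)$ that contains the constants and has dimension $m+1$, where $m=m_n$. The exponential family consists of the densities $e^g$ with $g\in S_n$. The estimator $\hat p_n=e^{\hat g}$ maximizes $P_ng$ over the family, and the information projection $p_n^*$ maximizes $Pg$. The likelihood equations are
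$$\int g\,\hat p_n=P_ng,\qquad g\in S_n. \tag{2.1}$$
We set $D(p\|\hat p_n)=\infty$ if the estimator does not exist. *Consistency* means that $D(p\|\hat p_n)\to0$ in probability.

In the *polynomial case* $V_d$ denotes the polynomials of degree at most $d$. In the *trigonometric case* $d$ is even and $V_d$ denotes the trigonometric polynomials of period 1 and frequency at most $d/2$. For $0<s\le1$ let
$$\mathcal P_s=\{p: H(p)<\infty,\ |\{p>0\}|\ge s\}.$$
Define $\kappa(s)\ge0$ in the two cases, respectively, by
$$\cosh\kappa(s)=\frac2s-1,\qquad \cosh\kappa(s)=\frac1{\sin(\pi s/2)}.$$

**THEOREM 1.** *Let $S_n=V_{m_n}$ with $m_n\to\infty$, and let $c=\limsup m_n/\log n$. Fix $0<s\le1$. Put $\tau=c\,\kappa(s)$ if $c<\infty$, and $\tau=\infty$ otherwise.*

(a) *If $\tau<1$, the estimator is consistent for every $p\in\mathcal P_s$. Moreover, for every $\varepsilon>0$,*
$$D(p\|\hat p_n)^{1/2}\le D(p\|p_n^*)^{1/2}+O_{pr}\big(n^{-(1-\tau)/2+\varepsilon}\big).$$

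(b) *If $\tau>1$, there is a $p\in\mathcal P_s$ for which $D(p\|\hat p_n)\to\infty$ in probability along a subsequence. If $\tau>2$, this $p$ can be taken infinitely differentiable on $[0,1]$.*

**REMARK 1.** We have $\kappa(1)=0$, and $\kappa(s)\to\infty$ as $s\to0$. So, given $m_n\to\infty$, consistency for all densities with $H(p)<\infty$ is equivalent to $m_n=o(\log n)$. Consistency for all of those that are positive almost everywhere is equivalent to $m_n=O(\log n)$. The boundary case $\tau=1$ is not decided here.

The next result concerns general bases. A $k$-dimensional space of bounded continuous functions on $(0,1)$ is a *Haar space* if each nonzero member has at most $k-1$ zeros. For an interval $I$, let $A_n(I)$ be the least constant such that $\|g\|_I\le A_n(I)(\int_Ig^2)^{1/2}$ for all $g\in S_n$. We use two conditions.

- **(U)** Every continuous function with compact support in $(0,1)$ is the uniform limit of a sequence $g_n\in S_n$.
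- **(G)** For every interval $I\subset(0,1)$, including $(0,1)$ itself, $A_n(I)^2\,m_n(\log n)/n\to0$.

**THEOREM 2.** *Let the $S_n$ be Haar spaces satisfying* (U) *and* (G). *If $m_n/\log n$ is unbounded, there is a density with $0<p\le2$ almost everywhere for which $D(p\|\hat p_n)\to\infty$ in probability along a subsequence.*

**REMARK 2.** Condition (G) is the hypothesis $A_m^2m/n\to0$ of Barron and Sheu, imposed on subintervals and with an extra logarithm. By their Lemma 6, polynomials satisfy it when $m^3(\log n)/n\to0$. Theorem 1(a) therefore shows that the order $\log n$ in Theorem 2 is exact. We do not know whether (G) can be removed.

The proof uses the following inequality, which requires neither (U) nor (G).

**THEOREM 3.** *For each integer $L\ge7$ there is a $k_0(L)$ with the following property. For every Haar space $S$ of dimension $k\ge k_0(L)$ there are a set $E\subset(0,1)$, which is a union of at least $L-6$ of the cells $[i/L,(i+1)/L]$, and a function $u\in S$, such that $u\ge-1$ on $(0,1)$, $u\le1$ on $E$, and*
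$$g\in S,\quad \|g-u\|_E\le\tfrac12\quad\Longrightarrow\quad \|g\|_\infty\ge \exp\{k/(60L^5)\}. \tag{2.2}$$

**REMARK 3.** Inequalities of Remez type bound from above the growth of a function outside a set on which it is small; see Brudnyi and Yomdin (2016). Theorem 3 goes in the opposite direction. It shows that the exponential growth of the Chebyshev polynomials is forced by the count of zeros alone, with no smoothness or algebraic structure.

Finally, fix an integer $r\ge1$. Let $1,e_1,\dots,e_m$ be an orthonormal basis of the splines of order $r+1$ with $m-r$ equally spaced interior knots. Put
$$\phi_j(x)=e_j(x)+\sqrt2\,m^{-r}\cos(2\pi\lambda_jx),\qquad \lambda_j=(4mj^2+2j+1)\,m^{r+2}. \tag{2.3}$$

**THEOREM 4.** *Let $S_n$ be spanned by $1,\phi_1,\dots,\phi_m$, with $m$ of exact order $n^{1/(2r+1)}$. Then the estimator is consistent for every $p$ with $H(p)<\infty$. If $\log p$ belongs to the Sobolev space $W_2^r$ on $[0,1]$, then*
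$$D(p\|\hat p_n)=O_{pr}\big(n^{-2r/(2r+1)}\big).$$

**REMARK 4.** For the unperturbed splines no sequence $m_n\to\infty$ gives consistency on $\mathcal P_1$, as shown at the end of Section 4. The perturbation makes every coefficient visible wherever the data happen to lie. It resembles the use of noise as a regularizer [Bishop (1995)].

All the lower bounds use the inequality, valid for any density $e^g$,
$$D(p\|e^g)\ge\int p\,g_- -1. \tag{2.4}$$
To obtain it, write $D$ as the integral of the nonnegative function $p\log p-pg-p+e^g$. Then restrict the integral to $\{g<0\}$ and use $p\log p-p\ge-1$.

## 3. Upper bounds on relative entropy

Write $\operatorname{osc}g=\sup g-\inf g$. The hypothesis (3.1) below is a small-ball condition of the kind used by Mendelson (2015).

**LEMMA 1.** *Suppose that $H(p)<\infty$ and $m/n\to0$. Let $a>0$ be fixed, and let $B=B_n\ge2$ and $R=R_n\ge2$. Suppose that, for large $n$, each $g\in S_n$ has Lipschitz constant at most $B\operatorname{osc}g$ and satisfies*
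$$P\{|g|\ge(\operatorname{osc}g)/R\}\ge a. \tag{3.1}$$
*Then $p_n^*$ exists for large $n$, $\hat p_n$ exists with probability tending to 1, and*
$$D(p\|\hat p_n)^{1/2}\le D(p\|p_n^*)^{1/2}+O_{pr}\Big(\sqrt{mR\log(BR)/n}\Big).$$
*If* (U) *holds, then $D(p\|p_n^*)\to0$.*

**PROOF.** The sets $\{g\ge0\}$, $g\in S_n$, form a class of Vapnik–Chervonenkis dimension at most $m+1$. The supremum of $|P_n-P|$ over this class is thus $O_{pr}(\sqrt{m/n})$ [Dudley (1978)]. We work on the event that it is at most $a/2$.

Let $\mu$ be $P$ or $P_n$, and let $e^g$ be a member of the family with $\mu g\ge0$. Put $b=\sup g$ and $\omega=\operatorname{osc}g$. Since $e^g$ is a density, $\|g\|_\infty\le\omega$. Applying (3.1) to $b-g$ gives
$$b\ge\mu(b-g)\ge a\omega/(2R).$$
Also $g\ge b-1$ on an interval of length at least $1/(2+B\omega)$, so $b\le1+\log(2+B\omega)$. Together these give
$$\|g\|_\infty\le M:=C_aR\log(BR).$$
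The set of such $g$ is compact and contains 0. Hence the maximizers $g^*$ and $\hat g$ exist and are bounded by $M$.

Let $\ell$ be $\log p$ truncated to $[-M,M]$. If $e^g$ is a density with $|g|\le M$, and $t=\log p-g$, then $|\ell-g|\le\min(|t|,2M)$. Since $e^{-t}-1+t\ge t^2/(2+|t|)$,
$$D(p\|e^g)\ge P(e^{-t}-1+t)\ge\frac{P(\ell-g)^2}{2+2M}.$$
Let $Z$ be the norm of the functional $P_n-P$ on $S_n\subset L_2(P)$. Expansion in an orthonormal basis gives $EZ^2\le(m+1)/n$. Write $\hat D$ and $D^*$ for the losses of $\hat p_n$ and $p_n^*$. Since $P_n\hat g\ge P_ng^*$,
$$\hat D-D^*\le(P_n-P)(\hat g-g^*)\le Z\sqrt{2+2M}\,\big(\sqrt{\hat D}+\sqrt{D^*}\big).$$
This gives the stated bound.

For bounded $f$, the density proportional to $e^f$ has loss $H(p)-Pf+\log\int e^f$. This tends to 0 along the truncations of $\log p$, and it is continuous under bounded almost everywhere convergence of $f$. It can therefore be made arbitrarily small with $f$ continuous and of compact support. Now (U) gives $D^*\to0$. □

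We need two classical facts about $g\in V_m$. The first is the Remez inequality:
$$|\{|g|\le t\}|\ge s\quad\Longrightarrow\quad\|g\|_\infty\le t\cosh(m\kappa(s)). \tag{3.2}$$
See Borwein and Erdélyi (1995), Section 5.1, for polynomials, and Tikhonov and Yuditskii (2020), Theorem 1.1, for the trigonometric case.

The second is that, for $m\ge4$ and $J=[y-\delta,y+\delta]$ with $\delta\le1/4$,
$$\|g'\|_J\le m^2\delta^{-1}\|g\|_J. \tag{3.3}$$
For polynomials this is Markov's inequality. In the trigonometric case it follows from Videnskii's inequality [Borwein and Erdélyi (1995), Section 5.1]. For degree $N$ and period $2\pi$, that inequality bounds the ratio of $\|g'\|$ to $\|g\|$ on $[-\omega,\omega]$ by $2N^2\cot(\omega/2)$, provided $2N>(3\tan^2(\omega/2)+1)^{1/2}$.

**PROOF OF THEOREM 1(a).** Choose $s'<s$ with $c\kappa(s')<\tau+\varepsilon$, and put $R=4e^{m\kappa(s')}$. For nonconstant $g$, (3.2) shows that $\{|g|\le(\operatorname{osc}g)/R\}$ has measure less than $s'$. Its complement meets $\{p>0\}$ in measure at least $s-s'$. It therefore has probability at least some $a>0$ that depends only on $p$ and $s-s'$.

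By (3.3) we may take $B=4m^2$. Condition (U) holds by the Weierstrass theorem, and $R\le n^{\tau+\varepsilon}$ for large $n$. Lemma 1 applies. □

## 4. Lower bounds for polynomials and trigonometric series

Let $v_y(x)$ be $(x-y)^2$ in the polynomial case and $\sin^2\pi(x-y)$ in the trigonometric case. Then $v_y\in V_2$, and $0\le v_y(x)\le1$ for $x,y\in[0,1]$.

The likelihood equations can force the estimator to have a very narrow peak at an isolated observation. The next lemma shows that its logarithm must then be very negative nearby.

**LEMMA 2.** *Let $m\ge4$ and $J=[y-\delta,y+\delta]\subset[0,1]$, with $\delta\le1/4$. Let $q\in V_{m-2}$ be nonnegative on $[0,1]$ and positive on $J$, with $|(\log q)''|\le B$ on $J$. Suppose that the estimator exists and that $P_n(qv_y)\le\sigma^2P_nq$, where $0<\sigma\le\delta/6$. Then*
$$\int_J\hat g_-\ge\frac{\delta^3}{2m^6}\Big(\frac1{5\sigma^2}-B\Big)-1.$$

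**PROOF.** By (2.1), the density $f=q\hat p_n/\int q\hat p_n$ satisfies $\int v_yf\le\sigma^2$. It therefore has mass at least $3/4$ on $[y-2\sigma,y+2\sigma]$. Put $\Lambda=B+\|\hat g''\|_J$. For $|x-y|\le2\sigma$, the bound $|(\log f)''|\le\Lambda$ on $J$ gives
$$f(x+4\sigma)+f(x-4\sigma)\ge2e^{-8\Lambda\sigma^2}f(x).$$
Integrating over these $x$ gives $1/4\ge(3/2)e^{-8\Lambda\sigma^2}$. Hence $\Lambda\ge1/(5\sigma^2)$.

Applied next to a point where $|\hat g|$ is maximal on $J$, inequality (3.3) gives $\int_J|\hat g|\ge\delta\|\hat g\|_J/(2m^2)$. Two further applications give
$$\|\hat g''\|_J\le2m^6\delta^{-3}\int_J|\hat g|.$$
Finally, the positive part of $\hat g$ has integral at most $\int e^{\hat g}=1$. □

**PROOF OF THEOREM 1(b).** Restrict $n$ to a subsequence along which $m_n/\log n\to c$. We first choose intervals and then place mass on them.

*The intervals.* Say that a closed interval $J\subset(0,1)$ is *$K$-exposed* from a set $E$ if, for some $d\ge1$, there is a nonnegative $Q\in V_d$ with $Q\le1$ on $E$ and $Q>e^{Kd}$ on $J$. We construct closed intervals $I_0,I_1,\dots$ and numbers $K_j>0$ with the following property. For each $j\ge1$, some closed interval $J_j$ in the interior of $I_j$ is $K_j$-exposed from $E_{j-1}=I_0\cup\dots\cup I_{j-1}$.

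If $c=\infty$, take $I_j=[1/(j+3),\,1-1/(j+3)]$ and $J_j\subset(1/(j+3),1/(j+2))$. A multiple of $v_{1/2}$ serves as $Q$.

If $c<\infty$, then $s<1$. Fix $K<\kappa(s)$ with $cK>1$, and with $cK>2$ if $\tau>2$. All the $K_j$ will equal $K$. Let $I_0=[0,s]$. Let $\xi(x)$ be $2x/s-1$ or $\sin\pi(x-s/2)/\sin(\pi s/2)$, according to the case. Let $T_d$ be the Chebyshev polynomial of even degree $d$.

The function $(1+T_d(\xi))/2$ belongs to $V_d$, is nonnegative, and is at most 1 on $I_0$. Its maximum is at least $e^{\kappa(s)d}/4$. Taking $d$ large, we see that some interval is $K$-exposed from $E_0$.

Suppose that $J$ is $K$-exposed from $E_{j-1}$ by $Q$. Choose an interior point $y$ of $J$ and a closed interval $J'\subset J$ not containing $y$. For large $N$, the function $Q^Nv_y\in V_{Nd+2}$ exceeds $e^{K(Nd+2)}$ on $J'$. It is at most 1 on $E_{j-1}$, and also on some closed interval $I_j\subset J$ around $y$. Let $J_j$ be any closed interval interior to $I_j$. Since $J'$ is $K$-exposed from $E_j$, the construction continues.

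*The masses.* Let $\psi_j$ be an infinitely differentiable density that is positive exactly on the interior of $I_j$. Put $p^{(0)}=\psi_0$ and $n_0=1$. We define
$$p^{(j)}=(1-w_j)p^{(j-1)}+f_j,$$
where $f_j\ge0$ is supported on $I_j$ and has mass $w_j\le2^{-j-1}/n_{j-1}$. We choose $f_j$ and $n_j>n_{j-1}$ so that, for a sample of size $n_j$ from $p^{(j)}$, with probability at least $1-2^{-j}$,
$$\text{the estimator does not exist}\quad\text{or}\quad\int f_j\,\hat g_-\ge j. \tag{4.1}$$
Let $Q\in V_d$ expose $J_j$, and write $K=K_j$. Constants in the next two cases may depend on $j$ but not on $n$.

*Case $\tau>2$.* Here $cK>2$. Take $f_j=\lambda\psi_j/n$. The number of observations drawn from this component is asymptotically Poisson with mean $\lambda$. We can therefore fix $\lambda$, and then $\ell$ and $\delta\le1/4$, so that for large $n$ the following event has probability at least $1-2^{-j}$:

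- at most $\ell$ observations come from $f_j$;
- one of them, $y$, satisfies $[y-\delta,y+\delta]\subset J_j$ and is at distance at least $2\delta$ from the others.

On this event put
$$q=Q^{\lfloor(m-2\ell)/d\rfloor}\prod_{y'}v_{y'},$$
where $y'$ runs over the other observations from $f_j$. All remaining observations lie in $E_{j-1}$. So $P_n(qv_y)\le1$, while $P_nq\ge e^{Km}/(Cn)$.

Lemma 2 applies with $B=Cm$ and $\sigma^2=Cne^{-Km}$. It bounds $\int f_j\hat g_-$ below by a constant multiple of $e^{Km}/(n^2m^6)$, which tends to infinity. So (4.1) holds for large $n=n_j$. We also take $n_j$ so large that the bound on $w_j$ holds and that $f_j$ and its first $j$ derivatives are bounded by $2^{-j}$.

*Case $1<\tau\le2$.* Here $m=O(\log n)$ and $cK>1$. Let $y$ be the center of $J_j$, and let $\chi$ be the uniform density on $[y,y+e^{-Km}]$. Take
$$f_j=\frac{\psi_j}{nm}+\frac{\chi}{m^2}.$$
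With probability tending to 1, no observation comes from the first term and at least $n/(2m^2)$ come from the second. For $q=Q^{\lfloor(m-2)/d\rfloor}$ we then have
$$P_nq\ge e^{Km}/(Cm^2),\qquad P_n(qv_y)\le1+\pi^2e^{-2Km}P_nq.$$

Lemma 2 applies with a fixed $\delta$, $B=Cm$ and $\sigma^2=Cm^2e^{-Km}$. It bounds $\int f_j\hat g_-$ below by a constant multiple of $e^{Km}/(nm^9)$, which tends to infinity. By convexity,
$$H(p^{(j)})\le H(p^{(j-1)})+\frac{H(\psi_j)}{nm}+\frac Km .$$
For large $n=n_j$ we thus obtain (4.1), the bound on $w_j$, and $H(p^{(j)})\le H(p^{(j-1)})+2^{-j}$.

*The limit.* The $p^{(j)}$ converge to a density $p=a_0\psi_0+\sum_{j\ge1}a_jf_j$, where $a_j=\prod_{i>j}(1-w_i)\in[1/2,1]$. In the first case $p$ is infinitely differentiable. In the second, $H(p)<\infty$ by Fatou's lemma. Since $p>0$ on the interior of every $I_j$, we have $p\in\mathcal P_s$.

The laws of samples of size $n_j$ from $p$ and from $p^{(j)}$ differ in total variation by at most $n_j\sum_{i>j}w_i\le2^{-j}$. By (4.1) and (2.4), $D(p\|\hat p_{n_j})\ge j/2-1$ with probability tending to 1. □

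To justify Remark 4, use the $\psi_j$ from the case $c=\infty$ and put $p=\sum w_j\psi_j$ with all $w_j>0$. Choose $n_j$ so large that the first knot interval misses $I_j$, and choose the weights so that $n_j\sum_{i>j}w_i\to0$. With probability tending to 1, a nonzero nonnegative spline then vanishes at all $n_j$ observations. In that event (2.1) has no solution. This is the mechanism noted in Remark 3 of Barron and Sheu (1991).

## 5. Growth within Haar spaces

Fix a Haar space $S$ of dimension $k$ and a basis of it. For a set $A$ of $k$ points, let $\Delta(A)$ be the absolute value of the determinant of the basis evaluated on $A$. It is positive for distinct points, and we set it equal to zero if a point is repeated. By continuity, the determinant has one sign on all increasing $k$-tuples. The Lagrange function of $a\in A$, which equals 1 at $a$ and 0 on the rest of $A$, satisfies
$$|\ell_{A,a}(x)|=\Delta(A-a+x)/\Delta(A). \tag{5.1}$$

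For a finite set $Y$, let $S_Y$ be the subspace of functions vanishing on $Y$. Its dimension is $t=k-\#Y$. For sets $A$ of $t$ points put
$$F(A)=\Delta(Y\cup A)\big/\sup_{A'}\Delta(Y\cup A')\le1.$$

Let $Z_1,Z_2,\dots$ be disjoint lists of $t\ge2$ distinct points outside $Y$. The order within a list is arbitrary, and $Z_i^a$ denotes the first $a$ points of $Z_i$. Put
$$d_{ij}=\Big\{\prod_{a=1}^{t-1}F(Z_i^a\cup Z_j^{t-a})\Big\}^{1/N},\qquad N=\binom{t+1}3 .$$

These numbers satisfy a reversed Ptolemy inequality. The determinants and the three-term relation in its proof are those used for configurations of flags by Fock and Goncharov (2006). The idea that such positivity forces growth comes from work on positive representations of surface groups; see Lee and Zhang (2017), Potrie and Sambarino (2017) and Beyrer, Guichard, Labourie, Pozzetti and Wienhard (2024).

**LEMMA 3.** *If $Z_1,\dots,Z_4$ lie in disjoint intervals arranged from left to right, then*
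$$d_{13}d_{24}\ge d_{12}d_{34}+d_{14}d_{23}.$$

**PROOF.** Fix a set $B$ of $k-2$ points, and let $[x,y]$ be the determinant with columns indexed by $B,x,y$. The Plücker identity is
$$[x_1,x_3][x_2,x_4]=[x_1,x_2][x_3,x_4]+[x_1,x_4][x_2,x_3].$$
For $x<y$ outside $B$, the sign of $[x,y]$ is a fixed sign times $(-1)^{\nu(x)+\nu(y)}$, where $\nu(x)$ counts the points of $B$ to the right of $x$. So for $x_1<x_2<x_3<x_4$ the three products have the same sign, and the identity holds for absolute values.

For a vector $\alpha$ of four nonnegative integers with sum $t$, write $F_\alpha=F(\bigcup_iZ_i^{\alpha_i})$. Let $\beta$ be one of the $N$ such vectors with sum $t-2$. Let $\beta^{ij}$ be obtained from it by adding 1 in positions $i$ and $j$. Apply the identity with $B=Y\cup\bigcup_iZ_i^{\beta_i}$, taking $x_i$ to be the next point of $Z_i$. This gives
$$F_{\beta^{13}}F_{\beta^{24}}=F_{\beta^{12}}F_{\beta^{34}}+F_{\beta^{14}}F_{\beta^{23}}.$$
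By Hölder's inequality, the geometric mean over $\beta$ is superadditive. Hence
$$\Pi_{13}\Pi_{24}\ge\Pi_{12}\Pi_{34}+\Pi_{14}\Pi_{23},\qquad \Pi_{ij}=\Big(\prod_{\alpha:\ \alpha_i,\alpha_j\ge1}F_\alpha\Big)^{1/N}.$$
In each of the three products, an $\alpha$ with four positive entries occurs twice, and an $\alpha$ with exactly three occurs once. Cancel these common factors. What remains of $\Pi_{ij}$ is $d_{ij}$. □

Call a set $E$ *$K$-norming* for $S_Y$ if $\|g\|_\infty\le K\|g\|_E$ for all $g\in S_Y$. We use the following observation:
$$\text{an infinite $K$-norming set contains a $2tK$-norming set of $t$ points outside $Y$.} \tag{5.2}$$
Indeed, choose $Z\subset E$ with $F(Z)$ at least half its supremum over subsets of $E$. By (5.1), the Lagrange functions of the points of $Z$, relative to $Y\cup Z$, are bounded by 2 on $E$.

**LEMMA 4.** *If five disjoint open intervals are each $K$-norming for $S_Y$, and $t=\dim S_Y\ge2$, then $2tK\ge2^{(t+1)/36}$.*

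**PROOF.** Put $\Lambda=2tK$. By (5.2), choose $\Lambda$-norming sets $Z_0,\dots,Z_4$ of $t$ points in the five intervals, numbered from left to right.

Suppose that $F(A)>0$ and $a\in A$. The Lagrange function of $a$ relative to $Y\cup A$ belongs to $S_Y$ and has norm at least 1. So for each $i$ there is a $z\in Z_i$ with
$$F(A-a+z)\ge F(A)/\Lambda. \tag{5.3}$$
Start from sets with $F(A)$ arbitrarily close to 1, and replace one at a time the points not in $Z_i$. This gives $F(Z_i)\ge\Lambda^{-t}$.

Suppose that $Z_i$ has been ordered. Use (5.3) to replace its points, from last to first, by points of $Z_j$, and order $Z_j$ by time of entry. Then $F(Z_i^a\cup Z_j^{t-a})\ge\Lambda^{-2t}$ for every $a$. Consequently
$$d_{ij}\ge\Lambda^{-2t(t-1)/N}=\Lambda^{-12/(t+1)}=:\delta .$$
Order $Z_4$ arbitrarily, and then order $Z_0,Z_1,Z_2,Z_3$ in turn, each from the one before. This gives $d_{04},d_{01},d_{12},d_{23}\ge\delta$, while every $d_{ij}\le1$.

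Put $b_{ij}=d_{ij}/(d_{0i}d_{0j})$. For $0<i<j<l$, Lemma 3 says that $b_{il}\ge b_{ij}+b_{jl}$. Thus
$$\delta^{-2}\ge b_{14}\ge b_{13}\ge b_{12}+b_{23}\ge2\delta .$$
So $\delta^3\le1/2$, which is the assertion. □

Call $E$ *admissible* if it is the union of the closed cells $[i/L,(i+1)/L]$ that remain after omitting the first, the last and at most four others. Then $G=(0,1)\setminus E$ has at most six components, and at most four of them lie between points of $E$.

**LEMMA 5.** *For admissible $E$ and $k\ge12$, there is a $u\in S$ with $u\ge-1$ on $(0,1)$ and $u\le1$ on $E$, which takes the values $\pm1$ on a finite set $X\subset E$ with at least $k-11$ changes of sign.*

**PROOF.** We use Karlin's oscillation theorem [Karlin (1963); Karlin and Studden (1966), Chapter II, Section 10]. If $f_1<0<f_2$ are continuous on a compact interval, then a $k$-dimensional Haar space on that interval contains a function lying between $f_1$ and $f_2$ and touching them alternately at $k$ points.

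Apply this on $[\varepsilon,1-\varepsilon]$ with $f_1=-1$ and $f_2=1+\operatorname{dist}(x,E)/\varepsilon$. The resulting functions satisfy $\|u_\varepsilon\|_E\le1$, and $\|\cdot\|_E$ is a norm on $S$. So along a sequence $\varepsilon\to0$ they converge uniformly on $(0,1)$ to some $u\in S$ with the required bounds. We may assume that the touching points converge as well. The upper touching points are within $\varepsilon\|u_\varepsilon\|_\infty$ of $E$, so their limits lie in $E$.

Discard the first and last touching points. The other limits lie in the convex hull of $E$, and $u=\pm1$ on them with $k-3$ changes of sign. A component of $G$ contains at most one of them, because a point with value $+1$ lies between any two with value $-1$. Deleting the at most four points in $G$ loses at most eight changes of sign. □

**PROOF OF THEOREM 3.** For admissible $E$, let $W_j$ be the supremum of $\Delta(A)$ over sets $A$ with at most $j$ points in $G$. Put $\rho(E)=W_{17}/W_{16}$, and let $\rho$ be its maximum over admissible $E$. We first show that $\rho$ is exponentially large, and then deduce (2.2).

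Given $E$, choose $A$ with at most 16 points in $G$ and $\Delta(A)\ge W_{16}/2$. By (5.1), its Lagrange functions are bounded by $2\rho$ everywhere. So, with $Y'=A\cap G$,
$$\#Y'\le16\quad\text{and}\quad E\text{ is }2k\rho\text{-norming for }S_{Y'}. \tag{5.4}$$

We now construct distinct cells $I_1,\dots,I_5$ and sets $\emptyset=Y_0\subset Y_1\subset\dots\subset Y_5$ such that $I_j$ is $4k^2\rho$-norming for $S_{Y_j}$. Write $t_j=\dim S_{Y_j}$.

At step $j$, let $E$ omit the end cells and $I_1,\dots,I_{j-1}$. Take $Y'$ from (5.4) and put $Y=Y_{j-1}\cup Y'$. By (5.2), some $Z\subset E\setminus Y$ with $\#Z=\dim S_Y\ge t_{j-1}-16$ is $4k^2\rho$-norming for $S_Y$. Some cell $I_j$ of $E$ contains at least $\#Z/L$ of its points. Put $Y_j=Y\cup(Z\setminus I_j)$. Then $I_j$ has the required norming property, and $t_j\ge(t_{j-1}-16)/L$.

It follows that $t_5\ge kL^{-5}-3$. The interiors of all five cells are $4k^2\rho$-norming for $S_{Y_5}$. For large $k$, Lemma 4 therefore gives
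$$8k^3\rho\ge2^{(kL^{-5}-2)/36}. \tag{5.5}$$
In particular $\rho>2$ when $k$ is large.

Next take $E$ with $\rho(E)=\rho$, and take $u$ and $X$ from Lemma 5. Choose $A$ with at most 17 points in $G$ and $\Delta(A)\ge W_{17}/2>W_{16}$. Then $A$ has exactly 17 points in $G$. By (5.1), their Lagrange functions are bounded by $2/\rho$ on $E$.

Assign signs to these 17 points, one component of $G$ at a time. Alternate the signs within a component, beginning with the sign opposite to that of the preceding signed point, if there is one. A component containing $i$ points adds at least $i-1$ changes of sign to those of $u$ on $X$. The total is therefore at least $(k-11)+(17-6)=k$.

Suppose that $\|g-u\|_E\le1/2$ and $\|g\|_\infty<\rho/136$. Let $h$ be the combination of the 17 Lagrange functions with coefficients $\pm2\|g\|_\infty$, according to the assigned signs. Then $\|h\|_E\le68\|g\|_\infty/\rho<1/2$. So $g+h$ has the signs of $u$ on $X$ and the assigned signs on $A\cap G$. It has at least $k$ zeros, contrary to the Haar condition.

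Hence $\|g\|_\infty\ge\rho/136$. Since $(\log2)/36>1/60$, inequality (5.5) gives (2.2) for $k\ge k_0(L)$. □

## 6. Proof of the lower bound for Haar families

We tilt a density slightly in the direction of the function $u$ of Theorem 3. The data detect the tilt on $E$, and the estimator can reproduce it only with a very large logarithm.

**LEMMA 6.** *Assume the hypotheses of Theorem 2. Let $f$ be a density with bounded logarithm, and let $\varepsilon>0$. For arbitrarily large $n$ there is a density $q$ in the $n$th family such that $\sup q\le\sup f+\varepsilon$, $\|q-f\|_1\le\varepsilon$, and, for a sample of size $n$ from $q$,*
$$\Pr\{\hat p_n\text{ exists and }\|\hat g\|_\infty\le n^4\}\le\varepsilon .$$

**PROOF.** Restrict $n$ to a subsequence with $m_n/\log n\to\infty$. Let $L$ be large and put $\eta=1/L$. Choose a continuous $h$ of compact support with $e^h\le\sup f$ and $\|e^h-f\|_1\le\eta$. By (U), for large $n$ there is a $g_0\in S_n$ with $\|g_0-h\|_\infty\le\eta$. Take $E$ and $u$ from Theorem 3 for $S_n$, and put
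$$q=e^{g_1},\qquad g_1=g_0-\eta u-b,$$
where $b$ is the normalizing constant.

We have $g_0-\eta u\le h+2\eta$ everywhere and $g_0-\eta u\ge h-2\eta$ on $E$. Also $|E|\ge1-6\eta$. Thus $|b|$ and $\|q-f\|_1$ are $O(\eta)$, with constants depending only on $\sup f$. Fix $L$ so that the first two assertions hold. Note that $q$ is bounded below on $E$ by a positive constant independent of $n$.

Let $\mathcal G$ be the set of log-densities $g\in S_n$ with $\|g\|_\infty\le n^4$. For large $n$, every $g\in\mathcal G$ satisfies $\|g-g_1\|_E>\eta/2$. Otherwise $(g_0-b-g)/\eta$ would be within $1/2$ of $u$ on $E$ and have norm $O(n^4)$, contrary to (2.2).

Put $v=g-g_1$, and choose a cell $I$ of $E$ with $t=\|v\|_I>\eta/2$. Let $A$ be the maximum of $A_n(I)$ over the interior cells. Then
$$\int_I\min(v^2,1)\ge\min(1,t^{-2})\int_Iv^2\ge\frac{\eta^2}{4A^2}.$$
Since $|e^{v/2}-1|\ge\min(|v|,1)/3$, it follows that
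$$\int\sqrt{qe^g}=1-\frac12\int q\,(e^{v/2}-1)^2\le1-\frac a{A^2},\qquad g\in\mathcal G,$$
where $a>0$ does not depend on $n$.

We finish with the usual covering argument [Le Cam (1973)]. The set $\mathcal G$ contains a $1/n$-net for the supremum norm with at most $(3n^5)^{m+1}$ points. If $\hat g\in\mathcal G$, some point $g$ of the net satisfies $nP_n(g-g_1)\ge-1$. Apply Markov's inequality to $\exp\{nP_n(g-g_1)/2\}$ and sum over the net. The probability that $\hat g\in\mathcal G$ is then at most
$$(3n^5)^{m+1}\exp\{1/2-an/A^2\},$$
which tends to 0 by (G). □

**PROOF OF THEOREM 2.** Start with $f_0=1$ and $n_0=1$. Apply Lemma 6 to $f_{j-1}$ with $\varepsilon_j=2^{-j}n_{j-1}^{-4}$. We obtain $q_j$ and $n_j>n_{j-1}$, and we may require $n_j^{-2}\le\varepsilon_j$. Put
$$f_j=(1-n_j^{-2})q_j+n_j^{-2}.$$
Then $f_j\le2$ and $\|f_j-f_{j-1}\|_1\le3\varepsilon_j$. So $f_j$ converges in $L_1$ to a density $p\le2$, with $\|p-f_j\|_1\le3n_j^{-4}$. Since $f_j\ge n_j^{-2}$, we have $|\{p=0\}|\le3n_j^{-2}$ for every $j$. Thus $p>0$ almost everywhere.

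Let $n=n_j$. As $\|p-q_j\|_1=O(n^{-2})$, the laws of the samples from $p$ and $q_j$ differ by $O(1/n)$ in total variation. So under $p$, with probability tending to 1, either the estimator does not exist or $\|\hat g\|_\infty>n^4$.

For large $n$, condition (G) gives $\|g\|_\infty^2\le n\|g\|_2^2\le n\|g\|_\infty\|g\|_1$ on $S_n$. Hence $\int\hat g_-\ge\|\hat g\|_\infty/n-1$. In the second alternative, therefore,
$$\int p\,\hat g_-\ge n^{-2}\big(\|\hat g\|_\infty/n-1\big)-3n^{-4}\|\hat g\|_\infty\ge n-4.$$
Now apply (2.4). □

## 7. Verification for the perturbed splines

Write $g\in S_n$ as $\theta_0+e+m^{-r}h$, where
$$e=\sum_{j=1}^m\theta_je_j,\qquad h=\sqrt2\sum_{j=1}^m\theta_j\cos(2\pi\lambda_jx).$$
Let $|\theta|$ be the Euclidean norm of $(\theta_1,\dots,\theta_m)$, and put $N=m^{r+2}$. Constants here depend only on $r$, and $m$ is large.

Equivalence of norms on each polynomial piece gives $\|e\|_\infty\le C\sqrt m\,|\theta|$ and $\|e'\|_\infty\le Cm^{3/2}|\theta|$. Both $e$ and $h$ have mean zero and $L_2$ norm $|\theta|$, and $\|h\|_\infty\le\sqrt{2m}\,|\theta|$. Hence $\|g-\theta_0\|_2\ge|\theta|/2$, and
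$$|\theta|/2\le\operatorname{osc}g\le C\sqrt m\,|\theta|,\qquad\|g\|_\infty\le C\sqrt m\,\|g\|_2. \tag{7.1}$$
The Lipschitz condition of Lemma 1 thus holds with $B$ a fixed power of $m$.

Replacing a spline of bounded $L_2$ norm by the corresponding member of $S_n$ changes it by $O(m^{-r})$ in $L_2$ and by $O(m^{1/2-r})$ uniformly. In particular (U) holds.

*The rate.* Theorem 2 of Barron and Sheu (1991) states the following. Suppose that $\|g\|_\infty\le A_m\|g\|_2$ on the space, and that a member approximates $\log p$ with $L_2$ error $\varepsilon_m$ and bounded uniform error. If $A_m\varepsilon_m\to0$ and $A_m^2m/n\to0$, then $D(p\|\hat p_n)=O_{pr}(\varepsilon_m^2+m/n)$.

For $\log p\in W_2^r$, their Section 7 gives splines with $L_2$ error $O(m^{-r})$ and uniform error $O(m^{1/2-r})$. The corresponding members of $S_n$ have errors of the same orders. By (7.1) we may take $A_m=C\sqrt m$. The rate in Theorem 4 follows.

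*Consistency.* It remains to verify (3.1), for which we may assume $\theta\ne0$. The frequencies follow the quadratic construction of Erdős and Turán (1941). The sum $\lambda_i+\lambda_j$ determines $2m(i^2+j^2)+(i+j)$. Since $2\le i+j\le2m$, it determines $i+j$ and $i^2+j^2$, and hence the pair $\{i,j\}$.

It follows that $\int|\sum_j\theta_je^{2\pi\mathrm i\lambda_jx}|^4\,dx\le2|\theta|^4$, and so $\int h^4\le8|\theta|^4$. The Paley–Zygmund inequality now gives
$$|\{|h|\ge|\theta|/2\}|\ge9/128.$$

Each $\lambda_j$ is an odd multiple of $N$, so $h(x+1/(2N))=-h(x)$. If $|h(x)|\ge|\theta|/2$ and $x+1/(2N)<1$, then
$$\Big|g(x)-g\Big(x+\frac1{2N}\Big)\Big|\ge m^{-r}|\theta|-\frac{Cm^{3/2}|\theta|}N\ge\frac{m^{-r}|\theta|}2 .$$
One of these two points therefore belongs to $T=\{|g|\ge m^{-r}|\theta|/4\}$. Since $|h|$ has period $1/(2N)$, the set $T$ occupies at least the fraction $9/256$ of each interval $[i/N,(i+1)/N]$.

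Let $\bar p_N$ be obtained by averaging $p$ over these intervals. Then $\|p-\bar p_N\|_1\to0$. So for large $n$, uniformly in $g$,
$$P(T)\ge9/256-\|p-\bar p_N\|_1\ge1/40 .$$
By (7.1), condition (3.1) holds with $a=1/40$ and $R=Cm^{r+1/2}$. Since $n$ is of order $m^{2r+1}$,
$$mR\log(BR)/n=O(m^{1/2-r}\log m)\to0.$$
Lemma 1 completes the proof of Theorem 4. □

## 8. Example

The densities in Theorems 1 and 2 are built along subsequences, but the failure also occurs for a familiar distribution along the full sequence. Let the data be standard normal and let $p_0$ be the standard Cauchy density. Use polynomials in the Cauchy distribution function. The relative entropy is finite and the density is positive, so the estimator is consistent when $m_n\to\infty$ and $m_n=O(\log n)$. We show that
$$m_n\ge(\log n)^3\quad\Longrightarrow\quad D(p\|\hat p_n)\to\infty\ \text{ in probability.} \tag{8.1}$$

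Let $y>y'$ be the two largest observations after transformation to $(0,1)$. The normal maximum is asymptotic to $\sqrt{2\log n}$. The top spacing, multiplied by $\sqrt{2\log n}$, has an exponential limit law. The Cauchy density at these points is of order $1/\log n$, so $y-y'$ is of exact order $(\log n)^{-3/2}$ in probability. Hence, with probability tending to 1:

- $y-y'\ge(\log n)^{-7/4}$;
- the interval $J=[y-1/n,\,y+1/n]$ lies in $(1/2,1)$;
- the transformed density, which is $n^{-1+o(1)}$ on $J$, is at least $n^{-2}$ there.

Apply Lemma 2 with $q(x)=x^{m-2}$, $\delta=1/n$ and $B=4m$. We have
$$\frac{P_n(qv_y)}{P_nq}\le n\Big(\frac{y'}y\Big)^{m-2}\le n\exp\{-(m-2)(\log n)^{-7/4}\}=:\sigma^2.$$
When $m\ge(\log n)^3$, the quantity $\sigma^{-2}$ grows faster than every fixed power of $mn$. Lemma 2 and (2.4) now give (8.1). In particular, the loss diverges at each of the dimensions $n^{1/(2r+1)}$.
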